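# Selective KMM: Identifying the Retained Population under Covariate Shift via Pluripotential Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction under covariate shift needs overlap between calibration and test data. Selective kernel mean matching (SKMM) seeks it by keeping a fraction of the test points, so its guarantees refer to the points kept. When the fraction is below the overlap threshold, the population objective has infinitely many minimizers and does not say which points these are. We study this question for the Gaussian kernel in every dimension. The retained population is governed by an obstacle problem for plurisubharmonic functions, in which the bandwidth does not appear. We identify the limit whenever the associated yield curve has no jump at the relevant level, and bracket its support otherwise. SKMM refuses all sufficiently sparse regions, even without any shift. In one dimension the retained region is the unsaturated set of a constrained logarithmic equilibrium measure. A vanishing ridge penalty restores selection by overlap.

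## 1 Introduction

Conformal coverage survives covariate shift if calibration points are reweighted by the density ratio (Tibshirani et al., 2019). Under poor overlap one can clip that ratio (Wang and Goel, 2026) or abstain on part of the test set. After abstention, coverage concerns a new population, and it is hard to interpret until that population is known.

Laghuvarapu, Deb and Sun (2026) extend kernel mean matching (KMM; Huang et al., 2007) by optimizing the test-point selection together with the calibration weights. They read the selection as a region of shared support. Their Karush–Kuhn–Tucker (KKT) analysis gives conditions for a selection variable to be 0 or 1, but does not locate the selected points.

The same question arises in causal inference. Tarr and Imai (2021) relate this kind of program to the support vector machine and to cardinality matching (Zubizarreta et al., 2014). Kallus and Santacatterina (2019, §3.4) ask which population a related method chooses, and examine it numerically. The asymptotic results we know concern KMM without selection (Yu and Szepesvári, 2012), slowly regularized support vector machines (Steinwart, 2003), or the small discrepancy of heavily trimmed samples (Álvarez-Esteban et al., 2012). They do not resolve the tie among population minimizers.

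We show how the sample breaks this tie. Minimizing a Gaussian discrepancy amounts to balancing polynomials of the highest possible degree. Such polynomials can separate calibration points from test points in some regions while staying bounded in others. Weight survives only where they cannot separate.

> **Main Contributions**
>
> 1. We characterize the population retained by SKMM in every dimension (Theorem 1). The same profiles give the limit of relaxed cardinality matching (Corollary 1).
> 2. We prove that SKMM refuses sparse regions, however good their overlap (Corollary 2).
> 3. We compute the retained region in one dimension (Theorem 2).
> 4. We show that a small penalty makes selection depend only on the density ratio (Proposition 1).

## 2 Preliminaries

### 2.1 Selective Kernel Mean Matching

We observe independent samples of $n$ calibration covariates with density $p$ and $n$ test covariates with density $q$. Both densities are continuous and supported in the interior of $\Omega=[-R,R]^d$. Put $L=n^{1/d}$.

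Pool the points as $x_1,\dots,x_{2n}$. Calibration points have sign $e_i=1$ and cap $c_i=B\ge1$. Test points have $e_i=-1$ and $c_i=1$. A *weighting* has $w_i\in[0,c_i]$ and defines
$$\nu=\frac1n\sum_i e_iw_i\delta_{x_i},\qquad |\nu|=\frac1n\sum_i w_i\delta_{x_i},\qquad Q_w=\frac1n\sum_{e_i=-1}w_i\delta_{x_i}.$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-|x-x'|^2/2\sigma^2}$, and let $\|\nu\|_{\mathcal H}$ be the norm of the kernel embedding. For fixed $\sigma>0$ and $\epsilon\ge0$, SKMM solves
$$\min_w\|\nu\|_{\mathcal H}^2\quad\text{subject to}\quad|\nu(\Omega)|\le\epsilon,\quad Q_w(\Omega)\ge\tau.\tag{1}$$
Write $\hat\nu_n$ and $\hat Q_n$ for the solution.

In the population, zero discrepancy is possible exactly when $\tau\le\tau^*:=\int\min(Bp,q)$. We assume $0<\tau<\tau^*$. Then every density $0\le a\le\min(Bp,q)$ of mass $\tau$ is a population minimizer.

### 2.2 Plurisubharmonic Functions

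An upper semicontinuous function on $\mathbb C^d$ is *plurisubharmonic* (psh) if it is subharmonic on complex lines. We use four standard facts (Hörmander, 1990, 1994; Klimek, 1991).

**(F1) Compactness and Hartogs' lemma.** Psh functions $u_n$ that are locally uniformly bounded above either tend locally uniformly to $-\infty$ or have a psh limit point in $L^1_{\rm loc}$. If $u_n\to u$, and $u\le\phi$ on a compact set with $\phi$ continuous, then $u_n\le\phi+o(1)$ there.

**(F2) Bernstein–Walsh.** Let $V(z)=\max_j\log|z_j/R+\sqrt{z_j^2/R^2-1}|\ge0$. It is continuous, psh, zero on $\Omega$ and at most $\log(1+|z|)+O(1)$. Near $\Omega$ it is at least $|\operatorname{Im}z|/(2R\sqrt d)$. Polynomials of degree $k$ satisfy $|f|\le e^{kV}\max_\Omega|f|$.

**(F3) Two constants.** Let $u\le0$ be psh on the polydisc of radius $2r$ about a real point. If $u\le-1$ on a fraction $\theta$ of the concentric real cube of half-side $r$, then $u\le-c(d,\theta)<0$ on the polydisc of radius $r$. (Apply the one-variable estimate in each coordinate.) In particular, a psh function $u\not\equiv-\infty$ is finite a.e. on $\mathbb R^d$.

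**(F4) Hörmander's estimate.** If $\phi$ is psh and $g$ is a $\bar\partial$-closed $(0,1)$-form, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}$.

## 3 The Retained Population

### 3.1 The Local Yield

A *body* is a compact, convex, origin-symmetric set $K\subset\mathbb R^d$ with nonempty interior. Put $|y|_K=\max_{\xi\in K}\xi\cdot y$. Let $\mathcal S_K$ be the real Schwartz functions whose Fourier transforms are supported in $K$.

At scale $1/L$ the sample resembles a Poisson process $\omega$ with constant intensities $p,q$ of the two signs. Call a translation-equivariant weighting of $\omega$ *$K$-balanced* if, almost surely,
$$\sum_i e_iw_ig(x_i)=0\qquad\text{for all }g\in\mathcal S_K.$$
The *local yield* $\psi(K;p,q)$ is the largest expected test weight per unit volume of such a weighting.

### 3.2 The Obstacle Problem

A body $K$ *dominates* $u$ at $x\in\mathbb R^d$ if, for some $b\in\mathbb R^d$ and $\kappa>0$,
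$$u(x+z)\le u(x)+b\cdot\operatorname{Re}z+|\operatorname{Im}z|_K-\kappa|\operatorname{Im}z|+o(|z|).\tag{2}$$
Informally, polynomials of size $e^{Lu}$ then have local frequencies in $LK$. With $\sup\emptyset=0$, define
$$A_u(x)=\sup\{\psi(K;p(x),q(x)):K\text{ dominates }u\text{ at }x\}.$$

Let $\mathcal U_s$ consist of the psh functions satisfying $u(\bar z)=u(z)$ and
$$0\le u\le s\log(1+|z|)+O(1),\qquad uA_u=0\ \text{ on }\mathbb R^d.$$
The *profile* at level $s>0$ and its yield are
$$a_s=\operatorname*{ess\,inf}_{u\in\mathcal U_s}A_u,\qquad T(s)=\int a_s.$$
The profiles are deterministic, nonincreasing in $s$, and independent of $\sigma$ and $\epsilon$.

### 3.3 The Limit of Selective KMM

Put $t=\inf\{s:T(s)\le\tau\}$ and $\bar t=\inf\{s:T(s)<\tau\}$. These agree for all but countably many $\tau$.

**Theorem 1 (Retained population).** *We have $c_d((\tau^*-\tau)/B)^{2/d}\le t\le\bar t<\infty$, with $c_d>0$. Every sequence of sample sizes has a subsequence along which, almost surely, every weak limit point of $\hat Q_n$ has a density $a$ of mass $\tau$ such that:*

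1. *$a\le a_s$ a.e., for every $s<t$;*
2. *$a>0$ a.e. on $\{a_s>0\}$, for every $s>\bar t$.*

*If $T$ is continuous at $t$, then $\hat Q_n\to a_t(x)\,dx$ weakly in probability.*

**Corollary 1 (Cardinality matching).** *Maximize $Q_w(\Omega)$ subject to exact balance of all moments of degree at most $sL$. For all but countably many $s$, the maximizers satisfy $Q_w\to a_s(x)\,dx$ weakly in probability.*

## 4 Consequences for KMM-Based Conformal Prediction

**The calibrated population.** Let $g_v(x)$ be the conditional probability that the score is at most $v$. In the convergent case of Theorem 1, the SKMM-weighted score distribution function tends to $\tau^{-1}\int g_va_t$. Indeed, the weights are bounded and independent of the labels given the covariates, and continuous functions are dense in $L^1(p)$. Calibration therefore targets the population $a_t/\tau$.

**Corollary 2 (Sparse regions are refused).** *For some $c_d>0$, the mass that $\hat Q_n$ gives to*
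$$\Big\{x:\max(p(x),q(x))\le\frac{c_d(\tau^*-\tau)^2}{B^2R^d}\Big\}$$
*tends to zero in probability.*

When $p=q$, this set has positive probability for every $\tau<1$. Thresholding the selection variables, as Laghuvarapu et al. do, still keeps only $o_P(n)$ of its points.

**Theorem 2 (One dimension).** *Let $d=1$ and $\rho=2pq/(p+q)$. For $0<s<\int\rho$, let $\lambda_s$ minimize*
$$\iint\log\frac1{|x-x'|}\,\lambda(x)\lambda(x')\,dx\,dx'\quad\text{over}\quad0\le\lambda\le\rho,\quad\int\lambda=s.$$
*Put $\Sigma_s=\{\lambda_s<\rho\}$, and $\Sigma_s=\emptyset$ for $s\ge\int\rho$. Up to null sets, $\{a_s>0\}=\Sigma_s$, and in Theorem 1*
$$\Sigma_{\bar t}\subset\{a>0\}\subset\Sigma_s\qquad(s<t).$$
*As $\tau\downarrow0$, the retained region shrinks onto the minimizers of $x\mapsto\int\log|x-x'|\rho(x')\,dx'$.*

For example, let $p=q=\frac2\pi\sqrt{(1-x^2)_+}$. Then $\rho-\lambda_s=\frac2\pi\sqrt{(1-s-x^2)_+}$, so SKMM retains exactly the region $|x|<\sqrt{1-t}$. If instead $p=q$ consists of two sufficiently distant clusters of masses 0.51 and 0.49, then for small $\tau$ the lighter cluster is refused altogether.

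**Proposition 1 (Selection by overlap).** *Add $\gamma_nn^{-1}\sum_{e_i=1}w_i^2$ to the objective in (1), where $\gamma_n\to0$ and $n\gamma_n\to\infty$. Then $\hat Q_n\to\min(bp,q)\,dx$ weakly in probability, where $b$ makes the mass equal to $\tau$.*

This elementary remedy follows the minimum-variance principle of Crump et al. (2009).

**Connection to Potential Theory.** The energy problem in Theorem 2 is due to Rakhmanov (1996) and Dragnev and Saff (1997). Kuijlaars (2000) used it to determine which eigenvalues the Lanczos method finds, and that result is the model for ours. Bodies of normal slopes appear in Bedford and Taylor (1986). The link between spectral gaps and sign changes is classical (Eremenko and Novikov, 2004). One-sided tangents and sup-convolution come from viscosity theory (Crandall et al., 1992).

## 5 Conclusion

SKMM stays inside the overlap, but its choice within the overlap depends on absolute density and global geometry. Its coverage claims should be read with that population in mind.

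Several limitations remain. We have not ruled out jumps of $T$. A jump would leave an interval of yields for which Theorem 1 gives only its two bounds. We have no closed form for $\psi$. The theorem concerns exact minimizers in fixed dimension. The optimal discrepancy is as small as $\exp(-\Theta(L\log L))$, so a finite-precision solver may select differently.

## Appendix A: Proofs of Theoretical Results

### A.1 Conventions

A *rational triple* $(K,p',q')$ consists of a body that is a rational polytope and two positive rationals. Probability enters only through countably many instances of the following statements, each valid in probability. We pass to a subsequence along which all hold almost surely.

- **(P1)** The law of large numbers for deterministic, uniformly bounded functions.
- **(P2)** The Vapnik–Chervonenkis bound: empirical and true probabilities of the sets $\{f>0\}$, $\deg f\le sL$, differ uniformly by at most $C_ds^{d/2}+o(1)$.
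- **(P3)** Poisson comparison. Let $\omega$ have intensities $p',q'$. If $p<p'$ and $q<q'$ on a compact set $D$, we can couple so that the sample points in $D$ belong to $L^{-1}\omega$. If $p>p'$ and $q>q'$ on $D$, we can couple so that the points of $L^{-1}\omega$ in $D$ are sample points. By the ergodic theorem, rescaled equivariant bounded weights and equivariant sets equidistribute with their mean densities. Also $\sum_{x\in L^{-1}\omega}(1+|x|)^{-d-1}\le n^2$.

Define the *hinge measure* $H_f=n^{-1}\sum_ic_i(1-e_if(x_i))_+\delta_{x_i}$. Linear programming duality gives
$$\max\{|\nu|(\Omega):\nu\text{ annihilates all polynomials of degree}\le k\}=\min_{\deg f\le k}H_f(\Omega).\tag{3}$$

Call a sequence of weightings *$s$-balanced* if
$$L^{-1}\log\sup\Big\{\Big|\int f\,d\nu_n\Big|:\deg f\le sL,\ \max_\Omega|f|\le1\Big\}\to-\infty.$$
Its calibration and test parts then have the same weak limit points.

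### A.2 Four Lemmas

**Lemma 1 (Discrepancy and degree).**

(a) *Each $h\in\mathcal H$ is within $\|h\|_{\mathcal H}C^LL^{-sL/2}$, on $\Omega$, of a polynomial of degree at most $sL$.*

(b) *If $\|\nu_n\|_{\mathcal H}\le C^LL^{-s'L/2}$ with $s'>s$, then $\nu_n$ is $s$-balanced.*

*Proof.* (a) The function $h$ is entire, with $|h(z)|\le\|h\|_{\mathcal H}e^{|\operatorname{Im}z|^2/\sigma^2}$. Bound its Taylor remainder by Cauchy's estimate at radius $\sqrt L$.

(b) A polynomial $f$ in the supremum has coefficient sum at most $C^L$ in absolute value. Let $P$ be the Taylor polynomial of $e^{|x|^2/2\sigma^2}$ of degree $\lfloor(s'-s)L/2\rfloor$. Then $h=fPe^{-|x|^2/2\sigma^2}$ is within $L^{-cL}$ of $f$ on $\Omega$. Since $\|x^\alpha e^{-|x|^2/2\sigma^2}\|_{\mathcal H}=\sigma^{|\alpha|}\sqrt{\alpha!}$, we have $\|h\|_{\mathcal H}\le C^LL^{(s+s')L/4}$. Hence $|\int f\,d\nu_n|\le L^{-c'L}$. ∎

**Lemma 2 (Deleting few points).** *For any set $Z\subset\Omega$ of at most $\gamma n$ points, $\gamma\le1$, there is a polynomial $\Pi$ of degree at most $C\gamma^{1/(2d)}L$ such that $\Pi=0$ on $Z$, $0\le\Pi\le1$ on $\Omega$, and*
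$$n^{-1}\sum_i(1-\Pi(x_i))\le C\gamma^{1/4}+o(1).$$

*Proof.* Lift $Z$ to at most $2^d|Z|$ points of the torus by $x_j=R\cos\theta_j$. Put $k=\lceil\gamma^{1/(2d)}L\rceil$. Take an orthonormal basis $(\phi_l)$ of the trigonometric polynomials with frequencies in $\{-k,\dots,k\}^d$ that vanish on the lift. Set $\Pi=(2k+1)^{-d}\sum_l|\phi_l|^2$.

This function is even in each $\theta_j$, so it is a polynomial in $x$ of degree at most $2dk$. Completing the basis shows that $\Pi\le1$ and that $1-\Pi$ has mean at most $|Z|/k^d\le\sqrt\gamma$. Since $p,q$ are bounded, (P2) applied to the level sets of $\Pi$ finishes the proof. ∎

**Lemma 3 (Local yield).**

(a) *$\psi$ is nonincreasing in $K$ and nondecreasing in $p,q$. It satisfies $\psi\le\min(Bp,q)$ and $\psi(rK;r^dp,r^dq)=r^d\psi(K;p,q)$. Whether it vanishes does not depend on $B$.*

(b) *The maximum defining $\psi$ is attained. For each $\gamma>0$ there is an equivariant entire field $G$, real on $\mathbb R^d$, with $|G(z)|\le Ce^{|\operatorname{Im}z|_K}$, for which the marks $c_i(1-e_iG(x_i))_+$ have mean density at most $2\psi+\gamma$.*

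(c) *If $\psi>0$, there is an equivariant set $E$ of positive density such that*
$$|g(x)|\le C\sum_i(1+|x_i-x|^2)(e_ig(x_i))_-\qquad(x\in E,\ g\in\mathcal S_K).$$

*Proof.* (a) Taking expectations with $\int g\ne0$ shows that the two signs carry equal mean weight, which gives the upper bound. For monotonicity in $p,q$, thin the process, weight it, and average over the thinning. The other claims follow by inclusion, dilation and rescaling of the weights.

(b) Equivariant weightings form a weak-* compact convex subset of $L^\infty$ of the Palm measure. Let $\mathcal G$ be the span of the fields $G(x)=\int\zeta(\omega-\xi)g(x-\xi)\,d\xi$, with $\zeta$ bounded and $g\in\mathcal S_K$. These are bounded with spectrum in $K$, so they obey the growth bound.

By stationarity, the marks $e_iw_iG(x_i)$ have mean density $\mathbb E[\zeta\sum_ie_iw_ig(x_i)]$. Thus $w$ is balanced exactly when this density vanishes for all $G\in\mathcal G$. Apply the minimax theorem to the mean density of $w_i(1-e_iG(x_i))$. The max–inf is $2\psi$, and the inf–max is the infimum of the hinge densities.

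(c) Let $w^x$ be the optimal weighting after a calibration point is inserted at $x$. By Mecke's formula, for small $\theta\in(0,1)$ the set
$$E=\{x:w^x\text{ is balanced},\ w^x(x)\ge\theta,\ \operatorname{dist}(x,\omega)\ge\theta\}$$
has positive density. For $x\in E$, balance gives $\theta g(x)_+\le B\sum_i(e_ig(x_i))_-$. To bound $g(x)_-$, apply this to $g(\cdot)(|\cdot-x|^2-\theta^2)\in\mathcal S_K$. ∎

A dominating body still dominates after slight shrinking. Part (a) therefore gives
$$A_u(x)=\sup\{\psi(K;p',q'):(K,p',q')\text{ rational},\ K\text{ dominates }u\text{ at }x,\ p'<p(x),\ q'<q(x)\}.\tag{4}$$
In particular, $A_u$ is measurable.

**Lemma 4 (Regularization).** *For $u\in\mathcal U_s$ and large $\Lambda$, put $u_\Lambda(z)=\max_{\xi\in\mathbb R^d}[u(z+\xi)-\Lambda|\xi|]$. This function is continuous and psh, with the symmetry and growth of $u$. For a.e. $x\in\Omega$ there are $b\in\mathbb R^d$ and a compact convex symmetric set $K_x$ such that*
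$$u_\Lambda(x+z)=u_\Lambda(x)+b\cdot\operatorname{Re}z+|\operatorname{Im}z|_{K_x}+o(|z|).$$
*Every body containing $K_x$ in its interior dominates $u$ at a point $x^*$ with $|x^*-x|\le C/\Lambda$. If $u_\Lambda(x)>0$ then $u(x^*)>0$, and otherwise $x^*=x$. When $d=1$, $K_x=\pi\mu'(x)[-1,1]$, where $\mu'$ is the density along $\mathbb R$ of the Riesz measure of $u_\Lambda$.*

*Proof.* The function $u_\Lambda$ is an upper semicontinuous supremum of psh functions, so it is psh. It inherits symmetry and growth, and it is $\Lambda$-Lipschitz under real translations. Take $x^*=x+\xi$ for a maximizing $\xi$, with $\xi=0$ if $u_\Lambda(x)=0$. Then
$$u(x^*+z)-u(x^*)\le u_\Lambda(x+z)-u_\Lambda(x).$$
It remains to prove continuity and the expansion.

1. **Equicontinuity.** Let $v$ be psh and $\Lambda$-Lipschitz under real translations. Mollifying in the real directions at scale $\delta$ changes $v$ by at most $\Lambda\delta$ and bounds its second real derivatives by $C\Lambda/\delta$. By subharmonicity, adding $C\Lambda|\operatorname{Im}z|^2/\delta$ then makes it convex in $\operatorname{Im}z$. Hence $v$ is continuous. Likewise, any sequence of such functions that converges on $\mathbb R^d+i\mathbb Q^d$ converges locally uniformly.

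2. **Normal derivatives.** Fix $y\in\mathbb Q^d$ and a real point $x$. Let $U(\zeta)=u_\Lambda(x+\zeta y)$, with Riesz measure $\mu$. By symmetry, for real $\xi$,
$$\frac{U(\xi+ir)-U(\xi)}r=\frac1r\int k\Big(\frac{\zeta-\xi}r\Big)d\mu(\zeta)+o(1),\qquad k(\zeta)=\tfrac12\log|1+\zeta^{-2}|.$$
Averaging $\xi$ over an interval of length $\delta r$ changes the left side by $O(\delta)$. It replaces $k$ by a continuous kernel that is $O((1+|\zeta|)^{-2})$ and has integral $\pi$ over $\mathbb R$.

   For a.e. $\xi$, differentiation of measures shows that $r^{-1}\mu(\xi+r\,\cdot)$ tends to $\mu'(\xi)$ times length on $\mathbb R$, and that discs of radius $r$ about $\xi$ have mass $O(r)$. Letting $r\to0$ and then $\delta\to0$, the quotient tends to $\pi\mu'(\xi)$. By Fubini, $D_r(x)=[u_\Lambda(x+iry)-u_\Lambda(x)]/r$ has a finite limit $N_x(y)$ for a.e. $x$.

3. **Blow-ups.** The function $D_r$ is $2\Lambda/r$-Lipschitz. At density points of sets on which $D_r$ converges uniformly, it follows that $D_r(x+r\xi)\to N_x(y)$ for every real $\xi$. By Egorov's and Rademacher's theorems, for a.e. $x$,
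$$r^{-1}[u_\Lambda(x+r\xi+iry)-u_\Lambda(x)]\to b\cdot\xi+N_x(y)\qquad(\xi\in\mathbb R^d,\ y\in\mathbb Q^d).$$
Step 1 makes the convergence locally uniform. The limit is psh and positively homogeneous. So $N_x$ is convex, even and homogeneous, and it is the support function of a set $K_x$. ∎

### A.3 Upper Bound on Balanced Weightings

**Proposition 2.** *If $\nu_n$ is $s'$-balanced and $|\nu_n|\to2a\,dx$, then $a\le a_s$ a.e. for every $s<s'$.*

*Proof.* The profile $a_s$ is the infimum of countably many $A_u$. Fix one such $u$ and a function $0\le\phi\le1$ from a countable dense set of continuous functions. Fix $\eta>0$ with $s_1:=(1+\eta)s+\eta<s'$, and a small $\gamma>0$.

1. **Choose local data.** Choose $\theta$ so that $\{0<\min(p,q)<\theta\}$ has measure less than $\gamma$. Choose $\Lambda$ so that $p(x)<(1+\eta)^dp(x^*)$, and likewise for $q$, whenever $\min(p,q)(x)\ge\theta$. Put $U=(1+\eta)u_\Lambda+\eta V$ and $\kappa=\eta/(4R\sqrt d)$.

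   For a.e. $x\in\Omega$ outside the exceptional set there is a rational triple with $p(x)<p'$, $q(x)<q'$ and
$$\psi(K;p',q')\le\gamma+(1+\eta)^dA_u(x)\mathbf 1\{U(x)=0\},\tag{5}$$
$$U(x+z)\ge U(x)+b_x\cdot\operatorname{Re}z+|\operatorname{Im}z|_K+\kappa|\operatorname{Im}z|-o(|z|).\tag{6}$$
To see this, take $K$ within distance $\kappa$ of $(1+\eta)K_x$ and containing it in its interior. Then (6) follows from Lemma 4 and (F2). If $\min(p,q)(x)\ge\theta$, (5) follows by scaling, because $K/(1+\eta)$ dominates $u$ at $x^*$. If $\min(p,q)(x)=0$, use $\psi\le\min(Bp',q')$.

   By Egorov's theorem, finitely many disjoint compact sets $D_j$ cover $\Omega$ up to measure $2\gamma$, with three properties on each. One triple works, with local yield $\psi_j$. The error in (6) is uniform. The function $U$ is either zero throughout or positive throughout.

   Lemma 3(b) and (P3) give rescaled fields with $|G_j(z)|\le Ce^{L|\operatorname{Im}z|_{K_j}}$. Their hinge measures on $D_j$ are asymptotically at most $(2\psi_j+\gamma)\mathbf 1_{D_j}dx$.

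2. **Delete the exceptions.** Let $Z$ contain the sample points outside $\bigcup D_j$, and the points with $e_iG_j(x_i)<1/2$ in those $D_j$ where $U>0$. By (5), $|Z|\le C\gamma n$ with $C$ independent of $\gamma$. Take $\Pi$ from Lemma 2 and put
$$w_i'=\Pi(x_i)w_i,\qquad S=\max_iw_i'e^{LU(x_i)}.$$

3. **Construct test polynomials.** Fix a small $r$, less than the distances between the $D_j$, and put $A=\kappa/(2r)$. For $x\in D_j$ define
$$\Phi(z)=G_j(z)\exp\Big(L\Big[U(x)+b_x\cdot(z-x)-A\sum_l(z_l-x_l)^2\Big]\Big).$$
For $|z-x|\le r$, (6) gives $|\Phi(z)|\le C\exp(L[U(z)-A|z-x|^2+o(r)])$. Thus $|\Phi|\le Ce^{L(U-\delta)}$ when $r/2\le|z-x|\le r$, where $\delta=\kappa r/16$.

   Let $\chi$ be a smooth cutoff supported in $|z-x|<r$ and equal to one on $|z-x|\le r/2$. Solve $\bar\partial v=\Phi\bar\partial\chi$ by (F4) with weight $2LU$. The function $f=\chi\Phi-v$ is entire, and the growth of $U$ makes it a polynomial of degree at most $s_1L+2$.

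   On balls so small that $U$ oscillates by at most $\delta/4$, use the interior estimate $|v(\text{centre})|\le C(\|v\|_{L^2}+\|\bar\partial v\|_\infty)$. It gives $|v|\le e^{L(U-\delta/2)}$ on $\Omega$ for large $L$.

   For small $\gamma$, the polynomial $\Pi\operatorname{Re}f$ has degree at most $s'L$ and size $e^{O(L)}$. Balance now yields, uniformly in $x$,
$$\Big|\sum_ie_iw_i'(\chi\Phi)(x_i)\Big|\le2nSe^{-\delta L/2}+e^{-L}.\tag{7}$$

4. **Apply a maximum principle.** Suppose $S>B$. It is then attained at a sample point $x$ in some $D_j$ where $U>0$. For this centre, all terms in (7) are nonnegative and one is at least $S/2$. That is impossible for large $L$. Hence $S\le B$, and the weights $w_i'$ tend uniformly to zero on every $D_j$ where $U>0$.

5. **Bound the remaining weight.** If $U=0$ on $D_j$, then $b_x=0$ there because $u_\Lambda\ge0$. Multiply (7) by $(LA/\pi)^{d/2}\phi(x)$ and integrate over $D_j$. Dropping $\chi$ costs an exponentially small amount, so
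$$\sum_{x_i\in D_j}e_iw_i'G_j(x_i)W_n(x_i)=o(1),$$
where $W_n$ is a Gaussian mollification of $\phi\mathbf 1_{D_j}$. We have $W_n\to\phi\mathbf 1_{D_j}$ in $L^1$ and $W_n\le\phi+o(1)$. Since $w_i'\le e_iw_i'G_j(x_i)+c_i(1-e_iG_j(x_i))_+$,
$$\limsup\frac1n\sum_{x_i\in D_j}w_i'\phi(x_i)\le(2\psi_j+\gamma)\int_{D_j}\phi.$$

Sum over $j$, and use (5) and Lemma 2. This gives $\int\phi a\le(1+\eta)^d\int\phi A_u+C\gamma^{1/4}$. Let $\gamma\to0$ and then $\eta\to0$. ∎

### A.4 Lower Bound on the Hinge Loss

**Proposition 3.** *Let $f_n$ be real polynomials of degree at most $sL$ with $H_{f_n}(\Omega)$ bounded. Then:*

(a) *every $L^1_{\rm loc}$ limit point $u$ of $u_n=L^{-1}\log^+|f_n|$ belongs to $\mathcal U_s$;*

(b) *every weak limit point $H$ of $H_{f_n}$ satisfies $H\ge2a_s\,dx$.*

*Proof.* Suppose first that $u_n\to u$. Symmetry is clear, and (F2) gives the growth bound. Fix a real point, taken to be $0$, and a rational triple as in (4). Let $b,\kappa$ be as in (2). By (P3), the points of $L^{-1}\omega$ near $0$ are sample points.

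1. **Approximate by a band-limited function.** For small $r$, put $A=\kappa/(4r)$. For real $|x'|\le r/4$ define
$$F(z)=f_n(z)\exp\Big(-L\Big[u(0)+b\cdot z+A\sum_l(z_l-x_l')^2\Big]\Big).$$
Choose a body $K_0\subset\operatorname{int}K$ with $|y|_{K_0}\ge|y|_K-\kappa|y|/2$. By (2) and (F1), for $|x|,|y|\le r$ and large $L$,
$$L^{-1}\log|F(x+iy)|\le|y|_{K_0}-\kappa|y|/4-A|x-x'|^2+o(r).$$

   Let $\chi$ be a smooth cutoff supported in $|x|<r$ and equal to one on $|x|\le r/2$. For $\xi\notin K_0$, choose a unit vector $v$ with $\xi\cdot v\ge|v|_{K_0}$. Put $\Psi(z)=F(z)e^{-iL\xi\cdot z}$ and $I(\theta)=\int\chi(x)\Psi(x-i\theta v)\,dx$. Then
$$I'(\theta)=i\int\partial_v\chi(x)\,\Psi(x-i\theta v)\,dx.$$
Both $I(r)$ and $I'(\theta)$, for $0\le\theta\le r$, are $O(e^{-L\kappa r/100})$. So the same holds for $I(0)$, the Fourier transform of $\chi F$ at $L\xi$.

   By Cauchy's estimates, the argument also applies to derivatives of $\chi F$ multiplied by monomials, up to powers of $L$. Multiply the Fourier transform by an even smooth cutoff, dilated by $L$, that equals one on $LK_0$ and is supported in $LK$. We obtain $g\in\mathcal S_{LK}$ with
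$$|g(x)-\chi F(x)|\le e^{-\delta L}(1+|x|)^{-d-3},\tag{8}$$
for some $\delta>0$, uniformly in $x'$.

2. **Prove complementarity.** Suppose $u(0)>0$ and $\psi(K;p',q')>0$. Take $x'=0$ and $|b|r<u(0)/2$. At sample points $(e_if_n(x_i))_-\le Cn$, so $(e_i\chi F(x_i))_-$ is exponentially small at every Poisson point.

   By Lemma 3(c) and (8), $|F|\le e^{-\delta'L}$ on $L^{-1}E\cap\{|x|\le r/2\}$, for some $\delta'\in(0,u(0))$. Hence, for each small $r_0$ and large $n$, we have $u_n\le u(0)-\delta'/2$ on a fraction of $[-r_0,r_0]^d$ that is bounded below independently of $r_0$.

   On the polydisc of radius $2r_0$, upper semicontinuity and (F1) give $u_n\le u(0)+o(1)$ as $n\to\infty$ and then $r_0\to0$. Now (F3) forces $u\le u(0)-c\delta'$ near $0$, a contradiction. By (4), $uA_u=0$, which proves (a).

3. **Bound the hinge density.** Suppose $u(0)=0$. Then $b=0$ because $u\ge0$. Let $w$ be the optimal balanced weighting of $\omega$. By (8), $\sum_ie_iw_i\chi F(x_i)$ is exponentially small. Integrating $x'$ over a small closed ball $D$ about $0$ gives
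$$\sum_ie_iw_if_n(x_i)W_n(x_i)=o(1),$$
where $W_n$ is $\chi$ times a Gaussian mollification of $\mathbf 1_D$. Therefore
$$\int W_n\,dH_{f_n}\ge\frac1n\sum_iw_i(1-e_if_n(x_i))W_n(x_i)\to2\psi(K;p',q')|D|.$$
Thus $H(D)\ge2\psi(K;p',q')|D|$. Differentiation of measures and (4) give $H\ge2A_u\,dx\ge2a_s\,dx$.

4. **Treat unbounded growth.** If $u_n$ has no limit point, then $m_n=L^{-1}\log\max_\Omega|f_n|\to\infty$. Along a subsequence, $L^{-1}\log|f_n|-m_n$ tends to a psh function $u_0\not\equiv-\infty$. Scaling $f_n$ down keeps its hinge mass bounded. So (a) gives $(u_0+M)_+\in\mathcal U_s$ for every $M$. Since $u_0$ is finite a.e. on $\mathbb R^d$, we get $a_s=0$, and (b) is trivial. ∎

### A.5 Proof of Theorem 1 and Corollaries 1 and 2

1. **The level is positive.** For every $f$,
$$H_f(\Omega)\ge\frac1n\int_{-1}^1\big[B\,\#\{i:e_i=1,f(x_i)\le v\}+\#\{i:e_i=-1,f(x_i)>v\}\big]dv.$$
By (P2), this is at least $2\tau^*-C_dBs^{d/2}-o(1)$ when $\deg f\le sL$. Equation (3) and Proposition 2 give $T(s)\ge\tau^*-C_dBs^{d/2}$. The lower bound on $t$ follows.

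2. **Sparse regions have zero yield.** Consider auxiliary densities with $p=q=1$ on a cube. By dimension counting, a nonzero polynomial of degree $O(L)$ vanishes at all sample points. Normalize its maximum on a smaller cube to $e^L$.

   By (F1), (F2) and Proposition 3(a), we obtain $u$ in some $\mathcal U_s$ that is positive at an interior point of the cube. Lemma 4 gives a nearby point where $u>0$ and some body dominates. Hence $\psi(K;1,1)=0$ for a ball $K$ of some radius $\kappa_d$.

   Return to general $p,q$. We have $sV\in\mathcal U_s$. Every body dominating $sV$ at a point of $\Omega$ contains the ball of radius $s/(2R\sqrt d)$. By scaling,
$$a_s=0\quad\text{a.e. on}\quad\big\{\max(p,q)\le(s/(2R\kappa_d\sqrt d))^d\big\}.\tag{9}$$
In particular $\bar t<\infty$.

3. **Use the KKT conditions.** Let $h$ be the embedding of $\hat\nu_n$ and $M=\|h\|_{\mathcal H}$. Strict positive definiteness gives $M>0$. There are multipliers $\lambda\ge0$ and $\beta$, with $\beta\hat\nu_n(\Omega)\ge0$, such that $\hat\nu_n$ minimizes
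$$\int(h+\beta)\,d\nu-\lambda Q_w(\Omega)$$
over all weightings. Comparison with zero gives $\lambda\ge M^2>0$. Hence $\hat Q_n(\Omega)=\tau$.

   Put $f=1+2(h+\beta)/\lambda$. The solution maximizes $n^{-1}\sum_iw_i(1-e_if(x_i))$, so
$$\hat w_i=c_i\ \text{ whenever }e_if(x_i)<1,\qquad H_f(\Omega)\le2\tau,\qquad\|2h/\lambda\|_{\mathcal H}\le2/M.\tag{10}$$

4. **Prove claim 1.** Limit points of $\hat Q_n$ have densities $a\le q$. Let $s<s'<t$, so that $T(s')>\tau$. By (3) and Proposition 3(b), for large $n$ some weighting annihilates all polynomials of degree at most $s'L$ and has test mass above $\tau$. It is feasible for (1), so Lemma 1(a) gives $M\le C^LL^{-s'L/2}$. By Lemma 1(b), $\hat\nu_n$ is $s''$-balanced for all $s''<s'$. Proposition 2 gives $a\le a_s$.

   If $T$ is continuous at $t$, then $a\le a_t$ and both have mass $\tau$. Thus $a=a_t$, and convergence in probability follows.

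5. **Prove claim 2.** Let $\bar t<s_1<s_2<s$. Eventually $M>L^{-s_1L/2}$, since otherwise Lemma 1(b) and Proposition 2 would give $\int a<\tau$. By (10) and Lemma 1(a), $f$ is within $o(1)$ on $\Omega$ of a polynomial $f_n$ of degree at most $s_2L$.

   Approximate $\{a=0\}\cap\Omega$ within measure $\gamma$ by a finite union $O$ of open cubes. By (10), at most $C\gamma n$ points of $O$ have $e_if(x_i)<1$. Delete them with Lemma 2. Since
$$(1-e_i\Pi f_n)_+\le1-\Pi+\Pi(1-e_if_n)_+,$$
the measure $H_{\Pi f_n}$ has bounded mass and gives $O$ at most $C\gamma^{1/4}+o(1)$. For small $\gamma$, $\deg\Pi f_n\le sL$. Proposition 3(b) yields $\int_Oa_s\le C\gamma^{1/4}$. Letting $\gamma\to0$ shows that $a_s=0$ a.e. on $\{a=0\}$.

6. **Deduce the corollaries.** In Corollary 1, every limit density is at most $a_{s'}$ for $s'<s$, by Proposition 2. Its mass is at least $T(s)$, by (3) and Proposition 3(b). It therefore equals $a_s$ at every continuity point of the monotone function $T$. Corollary 2 follows from (9), claim 1 and the lower bound on $t$. ∎

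### A.6 Proof of Theorem 2

1. **Find the local threshold.** For constant $p,q>0$, sign changes between consecutive points of $\omega$ have density $\rho$. Let $K=[-\pi\kappa,\pi\kappa]$.

   Suppose $\kappa<\rho$. By Jensen's formula, the real zeros of a nonzero field from Lemma 3(b) have lower density at most $\kappa$. A field with sufficiently small hinge density would have more. Hence $\psi>0$.

   Suppose $\kappa>\rho$. Choose auxiliary densities equal to the given constants on an interval. Take a polynomial with one zero in each gap where the sample sign changes, signed so that $e_if_n(x_i)>0$. By (P3), its zero-counting measure divided by $n$ tends to $\rho\,dx$. After scaling, Proposition 3(a) applies to the positive function $u(z)=C+\int\log|z-x|\rho(x)\,dx$. Inside the interval its normal slope is $\pi\rho$, so $K$ dominates it. Hence $\psi=0$.

2. **Construct a candidate.** The minimizer $\lambda_s$ is unique. Its variational conditions (Dragnev and Saff, 1997) and the maximum principle give a constant $C_s$ such that
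$$v_s(z)=C_s+\int\log|z-x|\lambda_s(x)\,dx\ge0,\qquad v_s=0\ \text{ on }\operatorname{supp}(\rho-\lambda_s).$$
The function $v_s$ is continuous and is differentiable a.e. along $\mathbb R$. The difference $v_s(x+iy)-v_s(x)$ equals $\pi|y|$ times an approximate identity applied to the bounded function $\lambda_s$. So at a.e. point $v_s$ has the expansion of Lemma 4, with normal slope $\pi\lambda_s(x)$.

   Wherever $v_s>0$, its normal slope is $\pi\rho(x)$. Step 1 now gives $v_s\in\mathcal U_s$ and $\{A_{v_s}>0\}=\Sigma_s$ a.e. Therefore $\{a_s>0\}\subset\Sigma_s$. For $s\ge\int\rho$, the positive potential of $\rho$ itself shows that $a_s=0$.

3. **Compare.** Let $u\in\mathcal U_s$ and $s<s'<\int\rho$. Take $\delta>0$ with $s+2R\delta<s'$. By Lemma 4 and Step 1, for large $\Lambda$ the Riesz measure of $u_\Lambda$ is at least $(\rho-\delta)\,dx$ on $\Omega\cap\{u_\Lambda>0\}$. Thus
$$u_\Lambda-v_{s'}+\delta\int_\Omega\log|z-x|\,dx$$
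is subharmonic off $\Omega\cap\{u_\Lambda=0\}$. It is at most $C\delta$ on that set and tends to $-\infty$ at infinity. The maximum principle, followed by $\delta\to0$, gives $u\le v_{s'}$.

   Where $v_{s'}=0$, every body dominating $v_{s'}$ therefore dominates $u$. Hence $a_s\ge A_{v_{s'}}$ and $\Sigma_{s'}\subset\{a_s>0\}$.

   The energy is weak-* continuous on $\{0\le\lambda\le\rho\}$, so uniqueness gives $\lambda_{s'}\to\lambda_s$ as $s'\downarrow s$. Consequently $\Sigma_s\subset\bigcup_{s'>s}\Sigma_{s'}$ a.e. This proves $\{a_s>0\}=\Sigma_s$ and, with Theorem 1, the two inclusions.

4. **Let the yield vanish.** Since $T(s)>0$ for $s<\int\rho$, we have $t\to\int\rho$ as $\tau\downarrow0$. As $s\uparrow\int\rho$, the potentials of $\lambda_s$ converge uniformly on $\Omega$ to that of $\rho$. Each is minimal on $\Sigma_s$, which proves the last claim. ∎

### A.7 Proof of Proposition 1

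For $b'\in(b,B]$, give calibration points weight $\min(b',q/p)$ and test points weight $\min(1,b'p/q)$. Scale down the heavier side to equalize the masses. This weighting is feasible with probability tending to one, and $\|\nu\|_{\mathcal H}^2=O_P(1/n)=o_P(\gamma_n)$.

By comparison, the minimizer has vanishing discrepancy. Its two parts therefore share each limit density $a$, with $a\le\min(Bp,q)$ and $\int a\ge\tau$. Lower semicontinuity, followed by $b'\downarrow b$, gives
$$\int a^2/p\le\int\min(bp,q)^2/p.$$
Pointwise, $\min(bp,q)$ uniquely minimizes $a^2/p-2ba$ over $0\le a\le q$. Integrating shows that $a=\min(bp,q)$ a.e. ∎
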